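\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{corol}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{obs}{Remark}[section]
\renewcommand{\proofname}{\textbf{\upshape Proof}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{center}
{\Large\bf Continuous-Time Stable Moving Averages:\\
Perfect Memory, Strong Mixing and the M\"untz Condition}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

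\begin{abstract}
\noindent The memory of a stable process is usually measured by the decay of a two-point function. Here, we ask how much of the past can be read from the whole distant future. We consider causal $S\alpha S$ moving averages with $1<\alpha<2$, observed in continuous time, and give a complete classification for kernels that are analytic, with a monotone $L^\alpha$ majorant, in a sector. Either every piece of the path, however short, determines the entire past, or the tail $\sigma$-field of the future is trivial. The second case occurs exactly when the kernel lies in the closed span of exponential monomials whose exponents stay in a sector and satisfy the M\"untz condition $\sum\min(|\lambda|,|\lambda|^{-1})<\infty$. The process is strongly mixing exactly when, in addition, the exponents can be taken bounded away from zero, and it is then absolutely regular at an exponential rate. As an application, the remote future of a fractionally integrated moving average stable process determines its whole trajectory, provided that the underlying short-memory kernel is analytic and exponentially decaying in a sector, or has a derivative that is a finite measure with an atom.
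\end{abstract}

\section{Introduction}

This work concerns the memory of the continuous-time moving average
\begin{equation}\label{MA}
Y(t)=\int_{-\infty}^{t}f(t-x)\,dL(x),\qquad t\in\R,
\end{equation}
where $L$ is a symmetric $\alpha$-stable ($S\alpha S$) L\'evy motion with $1<\alpha<2$, and $f\in L^\alpha(0,\infty)$. In the absence of a covariance, its dependence is commonly described by
$$r(t)=\E e^{i(\theta_1Y(t)+\theta_2Y(0))}-\E e^{i\theta_1Y(t)}\,\E e^{i\theta_2Y(0)}.$$
Feltes and Lopes (2020) introduce the fractionally integrated moving average (FIMA) stable process, whose kernel is the fractional integral of order $d\in(0,1-1/\alpha)$ of an exponentially decaying function $g$. They obtain for $r(t)$ the non-integrable order $t^{\alpha(d-1)+1}$, which is their notion of long-range dependence. Makogin et al.\ (2021) study another two-point notion. The function $r$ decides mixing in the sense of ergodic theory (Maruyama, 1970), a property that every moving average has. It does not say how much of the past is retained by the distant future as a whole. In particular, it does not decide the strong mixing condition of Rosenblatt (1956), the classical formulation of short memory.

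For Gaussian processes this question is the subject of Ibragimov and Rozanov (1978). For non-Gaussian linear sequences, Gorodetskii (1977) and Withers (1981) give sufficient conditions in terms of the decay of the coefficients. For jump noise in continuous time, strong mixing is clear for compactly supported kernels, and it is known for Ornstein-Uhlenbeck and CARMA processes (Masuda, 2004; Marquardt and Stelzer, 2007). For other kernels, weaker notions of dependence have been used instead (see Curato and Stelzer, 2019). We are not aware of an earlier necessary and sufficient condition.

We answer the question for \emph{sectorial} kernels, that is, kernels that are analytic and have a monotone $L^\alpha$ majorant in a sector around the positive axis. This class contains the completely monotone kernels in $L^\alpha$, the gamma kernels and the CARMA kernels. Call $f$ a \emph{M\"untz kernel} if it is an $L^\alpha$ limit of exponential polynomials whose exponents come from a fixed sequence, contained in a proper subsector of the right half-plane, with $\sum\min(|\lambda|,|\lambda|^{-1})<\infty$. Theorem \ref{main} shows that a sectorial kernel falls in exactly one of three cases.
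\begin{itemize}
\item[(a)] It is not a M\"untz kernel. Then the path on any time interval determines the entire past.
\item[(b)] It is a M\"untz kernel whose exponents accumulate at zero. Then the tail $\sigma$-field of the future is trivial, but $Y$ is not strongly mixing.
\item[(c)] It is a M\"untz kernel whose exponents stay away from zero. Then $Y$ is absolutely regular at an exponential rate.
\end{itemize}
Thus fast decay of $f$, or of $r$, does not guarantee any loss of memory. The kernels $\sum_{k\ge1}k^{-2}\exp(-k^\kappa t)$ are all asymptotic to $e^{-t}$, yet they fall in case (c) for $\kappa>1$ and in case (a) for $0<\kappa\le1$. The gamma kernel $t^\nu e^{-t}$ gives a strongly mixing process only when $\nu$ is an integer. For FIMA stable processes we prove that the remote future determines the whole trajectory, under either of two regularity conditions on $g$ (Theorem \ref{fima}). This covers the linear fractional stable noise.

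The reconstruction of the past rests on Wiener's lemma on the atoms of a measure, and on an $L^\alpha$ counterpart, for sectorial kernels, of the description of non-cyclic vectors of the backward shift by Douglas et al.\ (1970). Processes that are deterministic only backwards in time appear in Rosenblatt (1980) and, for delay equations, in Scheutzow (2005). In cases (b) and (c) we need total variation estimates for infinitely many Ornstein-Uhlenbeck processes driven by one scalar jump noise, whereas the infinite-dimensional results of Priola et al.\ (2012) use an independent noise in each coordinate. As in Zhang (2013), we condition on a subordinator to make the noise Gaussian. The main new tool is then Proposition \ref{sampling}, which controls an exponential polynomial by its weighted values at the jump times. Borwein and Erd\'elyi (1997) prove a related inequality for sets of positive Lebesgue measure, while our sampling measure is purely atomic.

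Section 2 fixes the notation. Section 3 identifies the information carried by a piece of the path. Section 4 contains the loss of memory for M\"untz kernels, the classification and the application to FIMA stable processes. Section 5 gives the conclusions.

\section{Definitions and Preliminary Results}

Throughout, $1<\alpha<2$, $L(0)=0$ and $\E e^{i\theta L(1)}=e^{-|\theta|^\alpha}$. The kernel $f$ is real, nonzero and vanishes on $(-\infty,0)$. Function spaces are complex, $\sigma$-fields are completed, and $C,c$ denote positive constants that may change from line to line.

\begin{prop}\label{basic}
\begin{itemize}
\item[(i)] For $1\le p<\alpha$ and real $\phi\in L^\alpha(\R)$, $\E|\int\phi\,dL|^p=\E|L(1)|^p\,\|\phi\|_\alpha^p$.
\item[(ii)] The times and sizes of the jumps of $L$ form a Poisson measure $\Pi$ with intensity $c\,|u|^{-1-\alpha}dx\,du$. If $L^\eta$ is the sum of the jumps of modulus larger than $\eta$, then $\E|\int\phi\,d(L-L^\eta)|^2\le C\eta^{2-\alpha}\|\phi\|_2^2$. In particular, the jumps in an interval determine the increments in that interval.
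\item[(iii)] The process $\{L(x)\}_{x\ge0}$ has the law of $\{W(A(x))\}_{x\ge0}$, where $W$ is a standard Brownian motion and $A$ is an independent $\alpha/2$-stable subordinator.
\end{itemize}
\end{prop}
\begin{proof}
These facts are standard. See chapters 1 and 3 in Samorodnitsky and Taqqu (1994) and, for (i), also proposition 3.1 in Feltes and Lopes (2020).
\end{proof}

For an interval $J$, let $\F_Y(J)$ be generated by $\{Y(t)\}_{t\in J}$, and $\F_L(J)$ by the increments of $L$ within $J$.

\begin{defin}
For $T>0$, let
$$\alpha_Y(T)=\sup\big\{|\prob(D_1\cap D_2)-\prob(D_1)\prob(D_2)|:\ D_1\in\F_Y((-\infty,0]),\ D_2\in\F_Y([T,\infty))\big\},$$
and let $\beta_Y(T)$ be the total variation distance between the joint law of these two $\sigma$-fields and the product of their laws. The process is \emph{strongly mixing} if $\alpha_Y(T)\to0$, and \emph{absolutely regular} if $\beta_Y(T)\to0$. Its \emph{future tail} is $\T=\bigcap_T\F_Y([T,\infty))$. It has \emph{perfect memory} if $\T=\F_L(\R)$.
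\end{defin}

One always has $\alpha_Y\le\min(\beta_Y,1/4)$. The tail of the remote past is always trivial, by Kolmogorov's zero-one law.

\begin{defin}\label{sect}
The kernel $f$ is \emph{sectorial} if, for some $\theta\in(0,\pi/2)$, it extends analytically from $(0,\infty)$ to $\{|\arg t|<\theta\}$, with $|f(t)|\le f_0(|t|)$ there for a nonincreasing $f_0\in L^\alpha(0,\infty)$.
\end{defin}

In this case $f_0(x)\le Cx^{-1/\alpha}$. By rotating the ray of integration, the Laplace transform $F(s)=\int_0^\infty e^{-st}f(t)dt$ extends analytically to $|\arg s|<\pi/2+\theta$, and $|F(s)|\le C|s|^{1/\alpha-1}$ in every smaller sector. We put $\Phi(\lambda)=F(-\lambda)$. For $\pi/2-\theta<\gamma<\pi/2$, the inversion formula reads
\begin{equation}\label{inv}
f(t)=\frac1{2\pi i}\int_{\Gamma_\gamma}e^{-\lambda t}\,\Phi(\lambda)\,d\lambda,\qquad t>0,
\end{equation}
where $\Gamma_\gamma$ runs from $\infty e^{-i\gamma}$ to $0$ and then to $\infty e^{i\gamma}$.

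\begin{defin}
A \emph{M\"untz sequence} is a finite or infinite sequence $\Lambda$ of nonzero complex numbers, with repetitions allowed, that is invariant under conjugation, lies in a sector $|\arg\lambda|\le\gamma<\pi/2$, and satisfies
\begin{equation}\label{muntz}
\sum_{\lambda\in\Lambda}\min\big(|\lambda|,|\lambda|^{-1}\big)<\infty .
\end{equation}
Let $E(\Lambda)$ be the linear span of the functions $t^ke^{-\lambda t}$, where $\lambda\in\Lambda$ and $k\ge0$ is an integer smaller than the multiplicity of $\lambda$. We call $f$ a \emph{M\"untz kernel} if it belongs to the closure $\overline{E(\Lambda)}$ in $L^\alpha(0,\infty)$ for some M\"untz sequence $\Lambda$.
\end{defin}

Let $K_f$ be the closed span in $L^\alpha(0,\infty)$ of the translates $f(t+\cdot)$, $t\ge0$. For $\phi\in L^\alpha(0,\infty)$ put $X_T(\phi)=\int_{-\infty}^T\phi(T-x)\,dL(x)$. Then
\begin{equation}\label{split}
Y(T+t)=X_T\big(f(t+\cdot)\big)+\int_T^{T+t}f(T+t-x)\,dL(x),\qquad t\ge0 .
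\end{equation}

\begin{obs}\label{copy}
To prove that $\F_L(J')\subset\F_Y(J)$, we take a copy $L'$ of $L$ that, given $\F_Y(J)$, is conditionally independent of $L$ and has the same conditional law. Then $z=L-L'$ satisfies $\int f(t-x)\,dz(x)=0$ almost surely for each $t\in J$. A random variable that equals its conditionally independent copy is $\F_Y(J)$-measurable. So, by Proposition \ref{basic}(ii), it suffices to show that $z$ has no jumps in the interior of $J'$.
\end{obs}

\section{Main Results I}

In this section we compute the $\sigma$-field generated by a piece of the path in terms of $K_f$, and then we determine $K_f$.

\subsection{Recovering the Noise from a Piece of the Path}

We need two auxiliary lemmas. In both, $\omega_n$ is uniform on $[n,2n]$ and independent of everything else. The first is a version of Wiener's lemma.

\begin{lema}\label{wiener}
Let $z=L-L'$, where $L'$ has the law of $L$ and the joint law is arbitrary. Let $\mu$ be a finite signed measure, let $\varphi$ be continuous with compact support, and put
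$$S(\omega)=\int\Big(\int\varphi(x+u)\,e^{-i\omega(x+u)}\mu(du)\Big)dz(x).$$
If $S(\omega_n)\to0$ in probability, then almost surely
$$\varphi(t)\sum_u\mu(\{u\})\,\Delta z(t-u)=0\qquad\text{for all }t\in\R,$$
where $\Delta z(x)$ is the jump of $z$ at $x$.
\end{lema}
\begin{proof}
The inner integral is dominated, uniformly in $\omega$, by a function in $L^1\cap L^\infty$. By Proposition \ref{basic}(i), $S(\omega_n)$ is bounded in $L^p$ for some $p>1$, so $\E|S(\omega_n)|\to0$. Define $S^\eta$ in the same way from $z^\eta=L^\eta-L'^{\,\eta}$. Then $\E|S(\omega)-S^\eta(\omega)|\le C\eta^{1-\alpha/2}$ for all $\omega$.

The function $S^\eta$ is the Fourier transform of the almost surely finite measure $\nu^\eta=\varphi\cdot(\mu*dz^\eta)$. Hence, for every $t$,
$$\nu^\eta(\{t\})=\lim_{n\to\infty}\frac1n\int_n^{2n}e^{i\omega t}S^\eta(\omega)\,d\omega .$$
Fatou's lemma gives $\E\sup_t|\nu^\eta(\{t\})|\le C\eta^{1-\alpha/2}$. The expression in the statement differs from $\nu^\eta(\{t\})$ by at most $C\eta$, uniformly in $t$. Now let $\eta\to0$.
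\end{proof}

\begin{lema}\label{slow}
Let $V\not\equiv0$ be bounded and analytic in $\{|s|>1,\ |\arg s|<\pi/2+\delta\}$, where $0<\delta<\pi/2$. Then $V(i\omega_n+ih)/V(i\omega_n)\to1$ in probability, for each $h>0$.
\end{lema}
\begin{proof}
For large $a>0$ the domain contains the sector $|\arg(s-a)|<\pi/2+\delta$. The map $w=(s-a)^\rho$, with $\rho=\pi/(\pi+2\delta)<1$, takes this sector onto the right half-plane. The canonical factorization of a bounded analytic function gives
$$\frac{d}{dw}\log V=-b+\int\frac{\sigma(dy)}{(w-iy)^2}+\sum_k\frac{2\re w_k}{(w-w_k)(w+\bar w_k)},$$
where $\int(1+y^2)^{-1}|\sigma|(dy)<\infty$ and the zeros satisfy $\sum_k\re w_k/(1+|w_k|^2)<\infty$.

For large $n$, the image of the segment $[in,3in]$ lies in a region
$$Q_n=\{cn^\rho\le|w|\le Cn^\rho,\ |\arg w|\le(1+\rho)\pi/4\},$$
at distance at least $c'n^\rho$ from its boundary. On this image, the integral and the zeros outside $Q_n$ contribute $O(1)$. There are $O(n^\rho)$ zeros in $Q_n$, and each contributes at most $2/|w-w_k|$. Going back to the variable $s$, we get real numbers $y_k$ such that
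$$\Big|\frac{V'(iy)}{V(iy)}\Big|\le Cn^{\rho-1}+C\sum_{k\le Cn^\rho}\frac1{|y-y_k|},\qquad n\le y\le3n .$$
With probability $1-O(n^{\rho-1})$, the point $\omega_n$ is at distance larger than $2h$ from all the $y_k$. On this event, the integral of the right-hand side over $[\omega_n,\omega_n+h]$ has expectation $O(n^{\rho-1}\log n)$, which tends to zero.
\end{proof}

\begin{teo}\label{local}
If $f$ is sectorial, then for all real $a<b$,
$$\F_Y((a,b))=\F_L((a,b))\vee\sigma\big(X_a(\phi):\phi\in K_f\big).$$
\end{teo}
\begin{proof}
By translation and scaling we may take $(a,b)=(0,1)$. The inclusion $\subset$ follows from \eqref{split}. For the converse, let $z$ be as in Remark \ref{copy}, with $J=(0,1)$.

For $|\arg t|<\theta$ and $x>0$ we have $|f(t+x)|\le f_0(x)$. So $t\mapsto f(t+\cdot)$ is a bounded analytic map from the sector to $L^\alpha(0,\infty)$, and
$$R_k(t)=\int_{-\infty}^kf(k+t-x)\,dz(x),\qquad k=0,1,$$
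are bounded analytic functions with values in $L^1(\prob)$. Their Laplace transforms $U_k$ extend analytically to $|\arg s|<\pi/2+\theta$, with $\E|U_k(s)|\le C/|s|$ in smaller sectors. By local power series expansions, $U_k$ has a version with analytic paths. Cauchy's formula bounds the expected supremum of $|U_k|$ over $\{2^j\le|s|\le2^{j+1},\ |\arg s|\le\pi/2+\theta/2\}$ by $C2^{-j}$. Summing over $j\ge0$, we see that almost surely $U_0$ and $U_1$, like $F$, are bounded on the domain of Lemma \ref{slow} with $\delta=\theta/2$.

The integral $\int_0^1f(t-x)\,dz(x)$ equals $-R_0(t)$ for $0<t<1$, by the choice of $z$. It equals $R_1(t-1)-R_0(t)$ for $t>1$, by definition. Taking Laplace transforms and continuing analytically, we get
$$F(s)Z(s)=-U_0(s)+e^{-s}U_1(s),\qquad Z(s)=\int_0^1e^{-sx}dz(x).$$
Put $s=i\omega_n$, $p=-U_0(s)/F(s)$ and $q=e^{-s}U_1(s)/F(s)$. By Lemma \ref{slow}, applied to those of $F,U_0,U_1$ that are not identically zero,
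$$Z(s+i\pi l)=p+(-1)^lq+o_\prob(1)\,(|p|+|q|),\qquad l=0,1,2 .$$
Since $\E|Z|$ is bounded on the imaginary axis, the cases $l=0,1$ show that $|p|+|q|$ is bounded in probability. The cases $l=0,2$ then give $Z(s+2\pi i)-Z(s)\to0$ in probability. Lemma \ref{wiener}, with $\mu=\delta_0$ and $\varphi(x)=(e^{-2\pi ix}-1)\I_{(0,1)}(x)$, shows that $z$ has no jumps in $(0,1)$. Thus $\F_L((0,1))\subset\F_Y((0,1))$.

By \eqref{split}, $X_0(f(t+\cdot))$ is now $\F_Y((0,1))$-measurable for $0<t<1$. These translates span a dense subspace of $K_f$, because a functional that annihilates them annihilates all translates, by analyticity. Proposition \ref{basic}(i) completes the proof.
\end{proof}

\subsection{The $K_f$ Space}

The next theorem is in the spirit of Schwartz (1959) and Douglas et al.\ (1970). We use the following form of the Phragm\'en-Lindel\"of principle: a function $Q$ that is analytic for $|\arg\lambda|\le\gamma$, $\lambda\ne0$, and bounded on the two rays, is bounded in the sector whenever $\log|Q(\lambda)|\le C(|\lambda|^\kappa+|\lambda|^{-\kappa})$ for some $0<\kappa<\pi/(2\gamma)$.

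\begin{teo}\label{structure}
Let $f$ be sectorial and suppose that $K_f\ne L^\alpha(0,\infty)$. Then $\Phi$ extends meromorphically to $\C\setminus\{0\}$, its poles, counted with multiplicity, form a M\"untz sequence $\Lambda_f$, and $K_f=\overline{E(\Lambda_f)}$.
\end{teo}
\begin{proof}
Fix $\pi/2-\theta<\gamma<\gamma_1<\pi/2$. Let $h\in L^{\alpha/(\alpha-1)}(0,\infty)$ have Laplace transform $H$, so that $|H(\lambda)|\le C(\re\lambda)^{-1/\alpha}$. Then $Q_h(\lambda)=\lambda\Phi(\lambda)H(\lambda)$ is bounded for $\gamma\le|\arg\lambda|\le\gamma_1$. The function $w(t)=\int_0^\infty f(t+x)h(x)dx$ tends to zero at infinity. By \eqref{inv} and Fubini's theorem,
\begin{equation}\label{wprime}
w'(t)=-\frac1{2\pi i}\int_{\Gamma_{\gamma_1}}e^{-\lambda t}Q_h(\lambda)\,d\lambda,\qquad t>0 .
\end{equation}
We claim that $h$ annihilates $K_f$ if and only if $Q_h$ extends to a bounded analytic function on $|\arg\lambda|\le\gamma_1$.

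If it extends, then $w'=0$ by Cauchy's theorem, so $w=0$. Conversely, let $w=0$ and put $\widetilde Q=Q_h/(1+\lambda)^2$. Integrating \eqref{wprime} at $t+u$ against $ue^{-u}du$ gives $\int_{\Gamma_{\gamma_1}}e^{-\lambda t}\widetilde Q\,d\lambda=0$. A Laplace transform in $t$ shows that the Cauchy integral of $\widetilde Q$ over $\Gamma_{\gamma_1}$ vanishes on the negative axis, hence everywhere outside the sector. By the jump relation, the Cauchy integral inside the sector is, up to sign, an analytic continuation of $\widetilde Q$. It is $O(1/|\lambda|)$ for $|\arg\lambda|\le\gamma$, because $\widetilde Q$ is integrable on $\Gamma_{\gamma_1}$. The Phragm\'en-Lindel\"of principle now shows that $Q_h$ is bounded, which proves the claim.

Take $h\ne0$ annihilating $K_f$. The formula $\Phi=Q_h/(\lambda H)$ gives the meromorphic extension. Its poles lie in $|\arg\lambda|\le\pi/2-\theta$, are symmetric because $f$ is real, and are zeros of $H$ of at least the same multiplicity. The function $H$ is bounded on the half-plane $\re\lambda>1$, and $\lambda^2H$ is bounded on the disc $\re(1/\lambda)>1$. The Blaschke conditions for these two domains give \eqref{muntz}. Since every annihilator of $K_f$ has these zeros, $E(\Lambda_f)\subset K_f$ by the Hahn-Banach theorem.

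Finally, let $h_1$ annihilate $E(\Lambda_f)$, with Laplace transform $H_1$. Then
$$Q_{h_1}=Q_h\cdot\frac{\lambda^{1/\alpha}H_1}{\lambda^{1/\alpha}H}$$
is analytic in $|\arg\lambda|<\gamma_1$, and it is a quotient of bounded analytic functions there. So $\log|Q_{h_1}|$ has a positive harmonic majorant. By Harnack's inequality, this majorant is at most $C(|\lambda|^\kappa+|\lambda|^{-\kappa})$ for $|\arg\lambda|\le\gamma$, where $\kappa=\pi/(2\gamma_1)<\pi/(2\gamma)$. Hence $Q_{h_1}$ is bounded, and $h_1$ annihilates $K_f$ by the claim. Thus $K_f\subset\overline{E(\Lambda_f)}$.
\end{proof}

\section{Main Results II}

If $K_f=L^\alpha(0,\infty)$, Theorem \ref{local} shows that a piece of the path determines the past. If $K_f$ is smaller, linear reconstruction from the variables $X_a(\phi)$ fails, but a nonlinear one might still succeed, as it does in Remark \ref{delay} below. We now prove that this does not happen for M\"untz kernels.

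\subsection{Loss of Memory for M\"untz Kernels}

Fix a M\"untz sequence $\Lambda$ in the sector $|\arg\lambda|\le\gamma$. As in Schwartz (1959), we group the exponents by contours. For $j\ge0$ put
$$m_j=j+1+2^{-j}\sum_{|\lambda|\le2^{j+2}}|\lambda| .$$
Interchanging the sums and using \eqref{muntz}, we get
\begin{equation}\label{summable}
\sum_{j\ge0}2^{-j}m_j<\infty .
\end{equation}
For $0<x\le2^{j+2}$, the average of $\log_+(1/|1-x/r|)$ over $r\in[2^j,\frac32 2^j]$ is at most $Cx2^{-j}$. So we can choose $r_j$ in this interval with
\begin{equation}\label{radius}
\sum_{|\lambda|\le2^{j+2}}\log_+\frac1{\big|1-|\lambda|/r_j\big|}\le Cm_j .
\end{equation}
Let $\Lambda_j$ consist of the exponents with $|\lambda|<r_j$. For $\phi\in E(\Lambda)$, let $\phi_j$ be the sum of the terms of $\phi$ with exponents in $\Lambda_j$. We also write
$$\|\phi\|_{(t)}=\sup_{x\ge t}\frac{|\phi(x)|}{1+x},\qquad\|\phi\|_A^2=\int_0^\infty|\phi|^2\,dA,$$
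where $A$ is the subordinator of Proposition \ref{basic}(iii). Two lemmas prepare the main inequality.

\begin{lema}\label{contour}
There are $C_0,c_0>0$, depending only on $\gamma$, with the following property. If $\psi\in E(\Lambda_j)$ and $\|\psi\|_{(0)}\le1$, then $|\psi'(0)|\le e^{C_0m_j}$. If also $j\ge1$, then $\chi=\psi-\psi_{j-1}$ satisfies
$$|\chi(x)|+|\chi'(x)|\le\exp(C_0m_j-c_02^jx),\qquad x\ge0 .$$
\end{lema}
\begin{proof}
The Laplace transform $\Psi$ of $\psi$ is rational, vanishes at infinity and has its poles in $-\Lambda_j$. For $\re s>0$ it satisfies $|\Psi(s)|\le(\re s)^{-1}+(\re s)^{-2}$. Put $u=1/s$ and $\epsilon=2^{-j}$. For $\re u\ge\epsilon$ this bound gives
\begin{equation}\label{direct}
|\Psi(1/u)|\le4^j(|u|^2+|u|^4).
\end{equation}
Consider the product
$$B(u)=\prod_\lambda\frac{1+\lambda u}{1+\bar\lambda(2\epsilon-u)}$$
over the poles $-\lambda$ of $\Psi$, with multiplicity. It has modulus one on the line $\re u=\epsilon$. The function $\Psi(1/u)B(u)(u-2)^{-4}$ is bounded and analytic to the left of this line, and its modulus on the line is at most $2\cdot4^j$. By the maximum principle, the same bound holds to the left of the line. Together with \eqref{direct}, this yields
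$$|\Psi(s)|\le e^{Cm_j}\prod_{\lambda\in\Lambda_j}\max\big(1,|1+\lambda/s|^{-1}\big),\qquad|s|\ge2^{j-1}.$$

By \eqref{radius} and $m_{j-1}\le2m_j$, we obtain $|\Psi|\le e^{Cm_j}$ on the circle $|s|=r_j$ and, if $j\ge1$, on the circle $|s|=r_{j-1}$. Let $\gamma'=(\gamma+\pi/2)/2$. The same bound holds on the segments $s=-re^{\pm i\gamma'}$, $r_{j-1}\le r\le r_j$, because there
$$|1+\lambda/s|\ge\max\big(\sin(\gamma'-\gamma),\,1-|\lambda|/r\big)\ge e^{-C|\lambda|/r}.$$
Now $\psi'(0)$ is the integral of $s\Psi(s)/(2\pi i)$ over $|s|=r_j$. Likewise, $\chi(x)$ is the integral of $e^{sx}\Psi(s)/(2\pi i)$ around the region $\{r_{j-1}<|s|<r_j,\ |\arg(-s)|<\gamma'\}$, on which $\re s\le-c_02^j$. The stated bounds follow.
\end{proof}

\begin{lema}\label{zeta}
The random variable
$$\zeta=\inf\big\{(1+x)^2h^{-3}\big(A(x+h)-A(x)\big):\ x\ge0,\ 0<h\le1\big\}$$
satisfies $\E\zeta^{-1}<\infty$.
\end{lema}
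\begin{proof}
Each interval $(x,x+h]$ contains a dyadic interval of length at least $h/4$. Hence
$$\zeta^{-1}\le C\sum_{k,l\ge0}\frac{2^{-3k}(1+l2^{-k})^{-2}}{A((l+1)2^{-k})-A(l2^{-k})}.$$
Since $\E A(1)^{-1}=\int_0^\infty\E e^{-sA(1)}ds<\infty$, self-similarity bounds the expectation by $C\sum_k2^{-2k+2k/\alpha}<\infty$.
\end{proof}

The next proposition is the key estimate. Its proof gives each block of exponents its own short time in which to decay, an idea that goes back to Lebeau and Robbiano (1995), and then selects a dominant block.

\begin{prop}\label{sampling}
There are $t_0,C,c>0$, depending only on $\Lambda$, such that almost surely the following statements hold for all $\phi\in E(\Lambda)$.
\begin{itemize}
\item[(i)] For $x\ge t_0$,
$$|(\phi-\phi_0)(x)|+|(\phi-\phi_0)'(x)|\le C\zeta^{-1/2}e^{-cx}\|\phi\|_A .$$
\item[(ii)] If $\Lambda_0$ is empty, then (i) holds with $\|\phi\I_{[0,t_0+1]}\|_A$ in place of $\|\phi\|_A$.
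\item[(iii)] If $\sum_\Lambda|\lambda|\le1/2$, then $|\phi(0)|\le C_1\zeta^{-1/2}\|\phi\|_A$, where $C_1$ depends only on $\gamma$.
\end{itemize}
\end{prop}
\begin{proof}
We begin with a local estimate. Suppose that $\psi\in E(\Lambda_j)$, that $\|\psi\|_{(t)}=v>0$ with the supremum attained at $x$, and that $\|\phi-\psi\|_{(t)}\le v/4$. For $y\ge t$ we have $\|\psi(y+\cdot)\|_{(0)}\le(1+y)v$, so Lemma \ref{contour} gives $|\psi'(y)|\le e^{C_0m_j}(1+y)v$. Let $h=e^{-C_0m_j}/8$. On $(x,x+h]$ it follows that $|\psi|\ge\frac34(1+x)v$, and hence $|\phi|\ge\frac14(1+x)v$. Therefore
\begin{equation}\label{locest}
\int_{(x,x+1]}|\phi|^2dA\ge2^{-13}\,\zeta\,e^{-3C_0m_j}\,v^2 .
\end{equation}
Under the assumption of (iii) we have $\Lambda=\Lambda_0$ and $m_0\le3/2$. So (iii) follows from \eqref{locest} with $\psi=\phi$ and $j=t=0$.

For (i), let $\phi\ne0$ and $M=3C_0/2$. Choose $D$ so large that $e^{(M+C_0-c_0D)m_i}\le2^{-i-2}$ for all $i\ge1$, which is possible since $m_i\ge i+1$. Define
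$$t_j=D\sum_{i>j}2^{-i}m_i,\qquad v_j=\|\phi_j\|_{(t_j)},\qquad b=\max_{j\ge0}e^{-Mm_j}v_j .$$
The times $t_j$ are finite by \eqref{summable}. The maximum exists and is positive, because $\phi_j=\phi$ for large $j$ and $m_j\to\infty$.

Put $\chi_i=\phi_i-\phi_{i-1}$ and apply Lemma \ref{contour} to $\phi_i(t_i+\cdot)$. Using $v_i\le e^{Mm_i}b$ and $2^i(t_{i-1}-t_i)=Dm_i$, we get, for $i\ge1$ and $x\ge t_{i-1}$,
\begin{equation}\label{blocks}
|\chi_i(x)|+|\chi_i'(x)|\le(1+t_i)\,v_i\,e^{C_0m_i-c_02^i(x-t_i)}\le2^{-i-2}(1+t_i)\,b\,e^{-c_0(x-t_{i-1})}.
\end{equation}
Let $j$ attain the maximum, so that $v_j=e^{Mm_j}b\ge b$. Summing \eqref{blocks} over $i>j$ gives $\|\phi-\phi_j\|_{(t_j)}\le b/4\le v_j/4$. So \eqref{locest} applies to $\psi=\phi_j$ and $t=t_j$, and gives
$$\|\phi\|_A^2\ge2^{-13}\zeta\,b^2 .$$
Summing \eqref{blocks} over all $i\ge1$ now proves (i).

If $\Lambda_0$ is empty, then $\phi_j=\sum_{1\le i\le j}\chi_i$, and \eqref{blocks} gives $\|\phi_j\|_{(t_0)}\le b/4<v_j$. So the point $x$ used in \eqref{locest} is smaller than $t_0$, which proves (ii).
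\end{proof}

We shall use two known facts. First, let $X$ be a centered Gaussian linear process on a real vector space of countable dimension, and let $\ell$ be a linear functional with $\ell(\phi)^2\le\delta^2\,\mathrm{Var}\,X(\phi)$ for all $\phi$. By the Cameron-Martin formula, the laws of $X$ and $X+\ell$ are within $\delta$ in total variation. Second, Last and Penrose (2011) prove that a square integrable function $G$ of a Poisson measure $\Pi$ with intensity $\mathfrak n$ satisfies
\begin{equation}\label{fock}
\mathrm{Var}\,G(\Pi)=\sum_{k\ge1}\frac1{k!}\int\Big(\sum_{J\subset\{1,\dots,k\}}(-1)^{|J|}\,\E\,G\big(\Pi+{\textstyle\sum_{i\in J}}\delta_{p_i}\big)\Big)^2\mathfrak n(dp_1)\cdots\mathfrak n(dp_k).
\end{equation}

\begin{teo}\label{forget}
Let $f\in\overline{E(\Lambda)}$ for a M\"untz sequence $\Lambda$. Then $\T$ is trivial. If moreover $\inf_\Lambda|\lambda|>0$, then $\beta_Y(T)\le Ce^{-cT}$.
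\end{teo}
\begin{proof}
We regard $X_T$ as a process indexed by the real functions in $E(\Lambda)$. Since $\overline{E(\Lambda)}$ is invariant under left translations, \eqref{split} gives
$$\F_Y([T,\infty))\subset\mathcal G_T:=\sigma(X_T)\vee\F_L([T,\infty)).$$
By Proposition \ref{basic}(iii), $X_T$ has the law of a process which, given $A$, is centered Gaussian with variance $\|\phi\|_A^2$.

\emph{Absolute regularity.} After a change of time unit we may assume $\inf|\lambda|\ge2$, so that $\Lambda_0$ is empty. For $T\ge t_0+1$ write
$$X_T(\phi)=\int_0^T\phi(T-x)\,dL(x)+\ell(\phi),\qquad\ell(\phi)=X_0(\phi(T+\cdot)).$$
The first term is independent of $\F_L((-\infty,0])$. It is conditionally Gaussian with variance $\|\phi\I_{[0,T]}\|_A^2$, for a subordinator $A$ independent of that $\sigma$-field. Integration by parts and Proposition \ref{sampling}(ii) give
$$|\ell(\phi)|\le\int_0^\infty|\phi'(T+x)|\,|L(-x)|\,dx\le C\zeta^{-1/2}e^{-cT}\,\|\phi\I_{[0,T]}\|_A\int_0^\infty e^{-cx}|L(-x)|\,dx .$$
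By the Cameron-Martin bound and Lemma \ref{zeta}, the conditional law of $X_T$ given $\F_L((-\infty,0])$ is at expected total variation distance at most $Ce^{-cT}$ from a fixed law. The increments after $T$ are independent of all these variables. Hence $\beta_Y(T)\le2Ce^{-cT}$.

\emph{Triviality of the tail.} We first show that
\begin{equation}\label{kT}
q(T):=\sup_{0\ne\phi\in E(\Lambda)}\frac{|\phi(T)|}{\|\phi\|_A}\longrightarrow0\quad\text{in probability, as }T\to\infty .
\end{equation}
The function $\phi(\cdot/\eta)$ has exponents $\lambda/\eta$. Its norm with respect to the subordinator $\eta^{2/\alpha}A(\cdot/\eta)$, which has the law of $A$, is $\eta^{1/\alpha}\|\phi\|_A$.

Given $\eta>0$, choose $\epsilon>0$ with $\sum_{|\lambda|<2\epsilon}|\lambda|\le\eta/2$. Proposition \ref{sampling}(i), applied to $\Lambda/\epsilon$, decomposes every $\phi$ as $\psi+\chi$. Here the exponents of $\psi$ have modulus less than $2\epsilon$, and
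$$|\chi(x)|\le\Xi\,e^{-cx}\|\phi\|_A\qquad\text{for }x\ge t_0',$$
where $c$, $t_0'$ and the finite random variable $\Xi$ do not depend on $\phi$. Next apply Proposition \ref{sampling}(iii) to $\psi(T+\cdot/\eta)$. For $T\ge t_0'$ and a variable $\zeta_T$ with the law of $\zeta$, we get
$$q(T)\le\Xi e^{-cT}+C_1\eta^{1/\alpha}\zeta_T^{-1/2}\Big(1+\Xi\Big(\int_T^\infty e^{-2cx}dA(x)\Big)^{1/2}\Big).$$
Letting $T\to\infty$ and then $\eta\to0$ proves \eqref{kT}.

Now add to $\Pi$ finitely many fixed points $p_i=(x_i,u_i)$. For $T>\max x_i$, this leaves the increments after $T$ unchanged and adds $\sum_iu_i\phi(T-x_i)$ to $X_T(\phi)$. So the joint law of $X_T$ and these increments changes in total variation by at most $\E\min(1,\sum_i|u_i|\,q(T-x_i))$, which tends to zero.

Let $G(\Pi)$ be the indicator of an event in $\T$. For each integer $T$, it agrees almost surely with an indicator $G_T(\Pi)$ that depends only on $X_T$ and the increments after $T$. By Mecke's formula, $G$ and $G_T$ also agree almost surely at $\Pi+\sum_i\delta_{p_i}$, for almost all $(p_i)$. Letting $T\to\infty$ gives $\E G(\Pi+\sum_i\delta_{p_i})=\E G(\Pi)$ for almost all $(p_i)$. Every term in \eqref{fock} therefore vanishes, and $G(\Pi)$ is constant.
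\end{proof}

\subsection{The Classification}

We can now state the main theorem. Its proof shows in particular that the sequence $\Lambda_f$ of Theorem \ref{structure} is defined for every sectorial M\"untz kernel.

\begin{teo}\label{main}
Let $1<\alpha<2$ and let $Y$ be the moving average \eqref{MA} with a sectorial kernel $f$. Exactly one of the following holds.
\begin{itemize}
\item[(a)] $f$ is not a M\"untz kernel. Then $\F_Y((a,b))=\F_L((-\infty,b))$ for all $a<b$, and $Y$ has perfect memory.
\item[(b)] $f$ is a M\"untz kernel and $\Lambda_f$ accumulates at zero. Then $\T$ is trivial and $\alpha_Y(T)=1/4$ for all $T$.
\item[(c)] $f$ is a M\"untz kernel and $\sum_{\lambda\in\Lambda_f}|\lambda|^{-1}<\infty$. Then $\T$ is trivial and $\beta_Y(T)\le Ce^{-cT}$.
\end{itemize}
In particular, strong mixing, absolute regularity and absolute regularity at an exponential rate are each equivalent to (c).
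\end{teo}
\begin{proof}
If $K_f=L^\alpha(0,\infty)$, Theorem \ref{local} gives the conclusions of (a). By Theorem \ref{structure}, this is the case whenever $f$ is not a M\"untz kernel.

Let $f$ be a M\"untz kernel. Then $\T$ is trivial by Theorem \ref{forget}. Hence $K_f\ne L^\alpha(0,\infty)$, and $K_f=\overline{E(\Lambda_f)}$ by Theorem \ref{structure}. By \eqref{muntz}, the sum in (c) is finite exactly when $\Lambda_f$ does not accumulate at zero. In that case Theorem \ref{forget} gives the exponential rate.

Other than this, we are in case (b). For $\lambda\in\Lambda_f$ put $\xi_t=X_t(e^{-\lambda\,\cdot})$. By Theorem \ref{local}, $\xi_0$ is $\F_Y((-\infty,0])$-measurable and $\xi_T$ is $\F_Y([T,\infty))$-measurable. Let $\lambda\to0$ with $T$ fixed. Then
$$\xi_T-\xi_0=(e^{-\lambda T}-1)\xi_0+\int_0^Te^{-\lambda(T-x)}dL(x)$$
stays bounded in $L^1(\prob)$, while $\re\xi_0$ is $S\alpha S$ with scale at least $c|\lambda|^{-1/\alpha}$. So the events $\{\re\xi_0>0\}$ and $\{\re\xi_T>0\}$ have probability $1/2$, and the probability of their symmetric difference tends to zero. Thus $\alpha_Y(T)=1/4$.
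\end{proof}

\begin{corol}\label{examples}
\begin{itemize}
\item[(i)] Let $f(t)=\int_{(0,\infty)}e^{-\lambda t}\rho(d\lambda)$ belong to $L^\alpha(0,\infty)$, where $\rho\ne0$ is a positive measure. If $\rho$ is purely atomic and the locations of its atoms satisfy \eqref{muntz}, then $\T$ is trivial. Otherwise $Y$ has perfect memory. Moreover, $Y$ is strongly mixing if and only if $\rho$ is carried by a sequence $(\lambda_k)$ with $\sum_k1/\lambda_k<\infty$.
\item[(ii)] Let $f(t)=t^\nu e^{-t}$ with $\nu>-1/\alpha$. Then $Y$ is absolutely regular if $\nu$ is an integer, and has perfect memory otherwise.
\end{itemize}
\end{corol}
\begin{proof}
In (i), $|f(t)|\le f(\re t)$, so $f$ is sectorial, and $\Phi(\lambda)=\int\rho(dx)/(x-\lambda)$. If $f$ is a M\"untz kernel, then $\Phi$ is meromorphic off the origin, and Stieltjes inversion shows that $\rho$ is purely atomic with set of atoms $\Lambda_f$. Conversely, if $\rho$ is carried by a M\"untz sequence, then $f$ is a M\"untz kernel by dominated convergence.

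In (ii), $f$ is sectorial and $\Phi(\lambda)=\Gamma(\nu+1)(1-\lambda)^{-\nu-1}$. This function has a branch point unless $\nu$ is an integer, in which case $f$ is an exponential monomial.
\end{proof}

\begin{obs}\label{delay}
Without the sectorial assumption, $K_f\ne L^\alpha(0,\infty)$ does not imply loss of memory. The stationary solution of $dY(t)=-Y(t-1)\,dt+dL(t)$ is a moving average with an exponentially decaying kernel (see Gushchin and K\"uchler, 2000). Every $\phi\in K_f$ satisfies $\phi'(t)=-\phi(t-1)$ weakly for $t>1$, so $K_f$ is a proper subspace. However, the path on $[T,\infty)$ reveals the jumps of $L$ there, hence the drift, hence the path on $[T-1,\infty)$. By iteration, $Y$ has perfect memory.
\end{obs}

\subsection{Application to the FIMA Stable Process}

Following Feltes and Lopes (2020), let $g\ne0$ be a real measurable function with
\begin{itemize}
\item[(C1)] $g=0$ on $(-\infty,0)$;
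\item[(C2)] $|g(t)|\le Ce^{-c_1t}$ for some $c_1>0$.
\end{itemize}
For $0<d<1-1/\alpha$, write
$$(I_\pm^dg)(t)=\frac1{\Gamma(d)}\int_0^\infty v^{d-1}g(t\mp v)\,dv .$$
The \emph{FIMA stable process} is the moving average \eqref{MA} with $f=I_+^dg$.

\begin{lema}\label{cyclic}
If $f=I_+^dg$, then $K_f=L^\alpha(0,\infty)$.
\end{lema}
\begin{proof}
Fix $0<c_2<c_1$. Put $\widehat g(\lambda)=\int_0^\infty g(u)e^{\lambda u}du$, which is analytic and not identically zero for $\re\lambda<c_1$. We have $v^{d-1}/\Gamma(d)=c_d\int_0^\infty\lambda^{-d}e^{-\lambda v}d\lambda$, where $c_d=\sin(\pi d)/\pi$. The range $\lambda>c_2$ contributes at most $Cv^{d-1}e^{-c_2v}$, whose convolution with $|g|$ is $O(e^{-c_2t})$. For $\lambda\le c_2$,
$$\int_0^tg(u)e^{-\lambda(t-u)}du=\widehat g(\lambda)e^{-\lambda t}+O(e^{-c_1t}).$$
Therefore
$$f(t)=c_d\int_0^{c_2}\lambda^{-d}\,\widehat g(\lambda)\,e^{-\lambda t}d\lambda+O(e^{-c_2t}).$$

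Let $h\in L^{\alpha/(\alpha-1)}(0,\infty)$ annihilate $K_f$, and let $H$ be its Laplace transform. The function $\varrho(\lambda)=\lambda^{-d}\widehat g(\lambda)H(\lambda)$ is integrable on $(0,c_2)$, since $d+1/\alpha<1$, and
$$\int_0^{c_2}e^{-\lambda t}\varrho(\lambda)\,d\lambda=O(e^{-c_2t}).$$
Taking the Laplace transform in $t$, we see that $\int_0^{c_2}\varrho(\lambda)(s+\lambda)^{-1}d\lambda$ extends analytically to $\re s>-c_2$. Its jump across $(-c_2,0)$ is thus zero, so $\varrho=0$. Hence $H=0$ and $h=0$.
\end{proof}

\begin{teo}\label{fima}
Let $Y$ be the FIMA stable process, with $1<\alpha<2$ and $0<d<1-1/\alpha$. Assume one of the following conditions.
\begin{itemize}
\item[(i)] $g$ extends analytically to a sector $|\arg t|<\theta$, where $|g(t)|\le Ce^{-c|t|}$.
\item[(ii)] For some $k\ge1$, the $k$-th distributional derivative of $g$ on $\R$ is a finite signed measure $\mu$ with at least one atom.
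\end{itemize}
Then $Y$ has perfect memory. Under (i), moreover, $\F_Y((a,b))=\F_L((-\infty,b))$ for all $a<b$.
\end{teo}
\begin{proof}
Under (i), the kernel $f(t)=\Gamma(d)^{-1}t^d\int_0^1g(tv)(1-v)^{d-1}dv$ is analytic in the sector and bounded there by $C(1+|t|)^{d-1}$. So $f$ is sectorial, and the result follows from Theorem \ref{local} and Lemma \ref{cyclic}.

Assume (ii), and let $z$ be as in Remark \ref{copy} with $J=[0,\infty)$. For $\varphi\in C_c^\infty(0,\infty)$ put $\varphi_\omega(t)=\varphi(t)e^{-i\omega t}$. Integrating the identity $\int f(t-x)\,dz(x)=0$ against $(-1)^k\varphi_\omega^{(k)}(t)$ gives
\begin{equation}\label{test}
\int\Big(\int(I_-^d\varphi_\omega)(x+u)\,\mu(du)\Big)dz(x)=0 .
\end{equation}
The function $N(y)=i^d\,\Gamma(d)^{-1}\int_y^\infty v^{d-1}e^{-iv}dv$ satisfies $N(0)=1$ and $|N(y)|\le C(1+y)^{d-1}$, so $N\in L^\alpha(0,\infty)$. For $\omega>0$, integration by parts yields
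$$(i\omega)^d(I_-^d\varphi_\omega)(x)-\varphi_\omega(x)=e^{-i\omega x}\int_0^\infty N(\omega v)\,\varphi'(x+v)\,dv .$$
The $L^\alpha$ norm of the right-hand side is at most $\|\varphi'\|_1\|N\|_\alpha\,\omega^{-1/\alpha}$. Multiplying \eqref{test} by $(i\omega)^d$, we see that the hypothesis of Lemma \ref{wiener} holds. Using countably many $\varphi$, we conclude that almost surely
\begin{equation}\label{atoms}
\sum_u\mu(\{u\})\,\Delta z(t-u)=0\qquad\text{for all }t>0 .
\end{equation}

Let $\mathcal S\subset[0,\infty)$ be the set of atoms of $\mu$, and fix $u_0\in\mathcal S$. If $\mathcal S+p_0\subset\mathcal S$ for some $p_0>0$, fix such a $p_0$ and put $T_0=u_0+p_0$. In this case $\mathcal S$ meets every subinterval of $[0,\infty)$ longer than $T_0$. If there is no such $p_0$, put $T_0=0$.

The group generated by $\mathcal S$ is countable. So, almost surely, each of its cosets contains at most one jump time of $L$ and at most one of $L'$. Let $\tau>T_0$ be a jump time of $L$. By \eqref{atoms} at $t=\tau+u_0$, the coset of $\tau$ contains a jump time $\tau'$ of $L'$. Then \eqref{atoms} gives
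$$\Delta L(\tau)\,\mu(\{t-\tau\})=\Delta L'(\tau')\,\mu(\{t-\tau'\})\qquad\text{for all }t>0 .$$
In particular, $\mathcal S+\tau=(\mathcal S+\tau')\cap(0,\infty)$.

Suppose $\tau'\ne\tau$. Comparing infima shows that $\tau'\le0$. With $p=\tau-\tau'\ge\tau$ we get $\mathcal S+p=\mathcal S\cap(p-\tau,\infty)$. Thus $\mathcal S+p\subset\mathcal S$, and $\mathcal S$ misses the interval $(p-\tau,p)$, whose length exceeds $T_0$. This contradicts the choice of $T_0$. Hence $\tau'=\tau$ and $\Delta L(\tau)=\Delta L'(\tau)$.

By symmetry, $z$ has no jumps after $T_0$, so $\F_L([T_0,\infty))\subset\F_Y([0,\infty))$. By \eqref{split}, $X_{T_0}(\phi)$ is then $\F_Y([0,\infty))$-measurable for every $\phi\in K_f$. Lemma \ref{cyclic} gives $\F_Y([0,\infty))=\F_L(\R)$. By stationarity the same holds for every half-line $[T,\infty)$.
\end{proof}

\begin{obs}
Condition (i) holds when $g$ is a CARMA kernel. Condition (ii) holds, with $k=1$, when $g$ has bounded variation and at least one jump. The choice $g=\I_{[0,1]}$ gives the linear fractional stable noise, that is, the unit increments of the causal linear fractional stable motion with $H=d+1/\alpha$. The theorem also applies when $\int g=0$, in which case the constant in the asymptotic formula for $r(t)$ of Feltes and Lopes (2020) vanishes.
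\end{obs}

\section{Conclusions}

For causal $S\alpha S$ moving averages with $1<\alpha<2$ and a sectorial kernel, Theorem \ref{main} identifies the future tail and gives a necessary and sufficient condition for strong mixing. The answer depends on the singularities of the Laplace transform of the kernel, through the M\"untz condition. In this class there is no polynomial mixing rate, and there is no future tail between the trivial one and the full one. Theorem \ref{fima} shows that, under either of its conditions on $g$, the long-range dependence of the FIMA stable process takes the strongest possible form.

These results concern paths observed in continuous time, and they make no claim of perfect memory for a path sampled on a fixed grid. We have not classified the kernels that are not sectorial, and we do not know whether Theorem \ref{fima} holds under (C1) and (C2) alone.

\end{document}
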